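# How Many Servers Does Private Polynomial Evaluation Need in the Analog Domain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the analog secret sharing protocol of Soleymani, Mahdavifar and Avestimehr, each of $Dt+1$ servers applies a polynomial of degree $D$ to a noisy copy of a real secret. The answers are averaged, and any $t$ servers learn almost nothing. We show that $D+t$ servers suffice if only the noise distribution is changed. The new noise is built from the roots of a random polynomial, and its magnitude is polynomial in $D$ and $t$. We also prove that $D+t$ servers are necessary for every encoder and every fixed decoder. The results are then extended to polynomials in $d$ variables. For fixed $d$, the optimal number of servers is $\Theta(t+Dt^{1-1/d})$. For $D\ge2$, the classical number $Dt+1$ is optimal if and only if $d\ge t$.

## I. Introduction

A client that outsources a computation on sensitive data needs servers that will not all collude. Independent servers are scarce, so their number is a basic cost of any private protocol. With Shamir's secret sharing [2], evaluating a polynomial of degree $D$ against $t$ colluding servers takes $Dt+1$ of them.

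Soleymani, Mahdavifar and Avestimehr [1] carried this method to real and complex data. Server $i$ receives the secret $s$ plus noise and applies a polynomial $f$. A master node recovers $f(s)$ by averaging the answers. They note that $Dt+1$ servers are necessary and sufficient for the underlying interpolation.

The task itself can be done with fewer. Take $D=t=2$, and let $n_1,\dots,n_4$ be the roots of $z^4+\alpha z+\beta$ for random complex $\alpha,\beta$. Since $\sum n_i=\sum n_i^2=0$, the four values $f(s+n_i)$ average to $f(s)$ for every quadratic $f$. Any two distinct numbers are roots for suitable $\alpha,\beta$, so two roots have a joint density. Once scaled up, they hide $s$. Thus four servers do the work of five. This paper determines how far such savings go.

### A. Our contributions

Let $N^*(d,D,t)$ be the least number of servers that permits exact evaluation of polynomials of degree $D$ in $d$ variables, with arbitrarily small leakage to any $t$ servers. The problem formulated in [1] is the case $d=1$. We prove that
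$$N^*(1,D,t)=D+t.$$
For secrets bounded by $r$ and noise bounded by $m$, our protocol leaks $O(D^2tN\log N)\,r/m$, where $N=D+t$. In comparison, the protocol of [1] needs noise exponential in $t$ when $D\ge2$ (Remark 2). The lower bound allows nonlinear encoders and decoders. For linear decoders it also tolerates small errors, however large the shares and decoding coefficients are.

For every fixed $d$, we prove that
$$N^*(d,D,t)=\Theta\big(t+Dt^{1-1/d}\big),$$
with constants depending only on $d$. The construction places the shares on a random algebraic curve through the secret. Finally, we locate the exact point where savings begin: for $D\ge2$, fewer than $Dt+1$ servers suffice if and only if $d<t$.

### B. Related work

The threshold $Dt+1$ goes back to multiparty computation [3] and instance hiding [4]. It is also the single-input threshold of Lagrange coded computing [5] and its analog version [6]. Makkonen and Hollanti [7] analyze analog sharing at roots of unity, with a noise variance exponential in $t$. All these encoders are linear. To our knowledge, no earlier protocol in the model of [1] uses fewer than $Dt+1$ servers.

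Barkol, Ishai and Weinreb [8] show that multiplying $D$ *independently shared* secrets requires more than $Dt$ servers. Here a single master shares the input, so their bound does not apply. Cadambe et al. [9] and Hu and Cadambe [10] go below the threshold for products of real inputs, at the price of an error that does not vanish at high privacy. Homomorphic encryption gives savings under computational assumptions [11]. One can also share $s,s^2,\dots,s^D$ additively among $t+1$ servers. This changes the servers' task and uploads $D(t+1)$ numbers, against our $D+t$.

We use several classical ideas. Obtaining equal-weight quadrature nodes from Newton's identities goes back to Chebyshev. Covering a point set by a product of hypersurfaces is Castelnuovo's argument [14, Ch. III]. Curves of high genus were brought to secret sharing by Chen and Cramer [12], whose curve is public and whose scheme is linear. Low-degree curves through the inputs reduce the number of workers in [13].

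Section II gives the model and the protocol. Sections III and IV analyze its accuracy and privacy. Section V proves the lower bounds, Section VI treats several variables, and Section VII concludes.

## II. Problem Formulation and the Protocol

Let $d,D,t\ge1$, and let $\mathcal P_D$ be the space of complex polynomials in $d$ variables of degree at most $D$. A randomized encoder maps a secret $s\in[-r,r]^d$ to shares $y_1,\dots,y_N\in\mathbb C^d$. Server $i$ returns $f(y_i)$, and a fixed decoder $\Phi:\mathbb C^N\to\mathbb C$ is applied. The protocol is *correct* if the encoder only produces pairs $(s,y)$ in a Borel set $\Gamma$ on which
$$\Phi(f(y_1),\dots,f(y_N))=f(s)\qquad\text{for all } f\in\mathcal P_D .$$

We use the distinguishing and mutual information metrics of [1]:
$$\eta_s=\max_{|T|\le t}\sup_{s,s'}D_{\rm TV}(P_{Y_T|s},P_{Y_T|s'}),\qquad \eta_c=\max_{|T|\le t}\sup_{P_S}I(S;Y_T).$$
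Then $N^*(d,D,t)$ is the least $N$ admitting correct protocols with arbitrarily small $\eta_s$.

**Remark 1.** As in [1], the encoder does not depend on $f$, and the decoder sees only the answers. Hence $f$ can be chosen after the data are shared, and a third party can decode. The restriction matters: for $d=1$, a decoder that knows $s$ could interpolate $f$ from $D+1$ fixed queries and evaluate it alone.

Until Section V, let $d=1$ and $N=D+t$. All implied constants in Sections II–IV are absolute.

The noise has $t-1$ small *inner* values and $D+1$ *outer* values that cancel their power sums. Put
$$\rho=\frac1{20t},\qquad \tau=\frac{\rho}{4t^2},\qquad \varphi(z)=\frac1{\pi\rho}\Big(\frac1{|z|}-\frac1\rho\Big)_+ .$$
The function $\varphi$ is a radially decreasing probability density on $\mathbb C$. It gives mass at most $2x/\rho$ to any disc of radius $x$. Let $\chi$ equal $0$ on $[0,\tau]$, equal $1$ on $[2\tau,\infty)$, and be linear in between. For $a\in\mathbb C^{t-1}$, define
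$$w(a)=\prod_i\chi(|a_i|)\prod_{i<l}\chi(|a_i-a_l|).$$
Define coefficients $h_k$ and a polynomial $H$ by
$$\prod_i(1-a_ix)^{-1}=\sum_{k\ge0}h_kx^k,\qquad H(z)=\sum_{k=0}^Dh_kz^{D+1-k}.$$
Finally, fix a smooth probability density $\psi$ supported in $1\le|c|\le2$.

> **Algorithm 1: Private polynomial evaluation with $D+t$ servers**
>
> **Input:** Secret $s$ and noise bound $m$.
>
> **Noise generation (independent of $s$ and $f$):** Draw $a_1,\dots,a_{t-1}$ independently from $\varphi$. Accept with probability $w(a)$, and otherwise redraw. Draw $c$ from $\psi$. Let $b$ list the $D+1$ roots of $H(z)-c$ in uniformly random order. Set $n=(a,b)$.
>
> **Encoding:** Send $y_i=s+\sigma n_i$ to server $i$, where $\sigma=2m/3$.
>
> **Computation:** Server $i$ returns $f(y_i)$.
>
> **Decoding:** Output the average of the answers.

Each of the $t(t-1)/2$ factors of $w$ is below $1$ with probability at most $4\tau/\rho=t^{-2}$. So the acceptance probability $Z$ is at least $1/2$. The density of $(a,c)$ is the Lipschitz function
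$$R(a,c)=Z^{-1}\psi(c)\,w(a)\prod_i\varphi(a_i).\tag{1}$$

## III. Accuracy Analysis

Write $p_k=\sum_{i=1}^Nn_i^k$. We first show that these sums vanish and that the outer values are well separated.

**Lemma 1.** *We have $p_1=\dots=p_D=0$. The outer values are at mutual distance $\Omega(1/D)$, and each outer value $\beta$ satisfies*
$$0.9\le|\beta|\le1.5,\qquad \Big|\frac{c}{\beta H'(\beta)}\Big|\le\frac5{4(D+1)}.$$
*Moreover, $|H(z)|\le5/18$ for $|z|\le1/2$.*

*Proof.* By the definition of $h_k$,
$$\prod_{i=1}^N(1-n_ix)=\prod_i(1-a_ix)\Big(\sum_{k=0}^Dh_kx^k-cx^{D+1}\Big)\equiv1\pmod{x^{D+1}}.\tag{2}$$
Taking logarithms gives $p_1=\dots=p_D=0$.

Since $|h_k|\le(\sum|a_i|)^k\le20^{-k}$, for $|z|\ge1/2$ we have
$$\Big|\frac{H(z)}{z^{D+1}}-1\Big|\le\frac19,\qquad\Big|\frac{H'(z)}{(D+1)z^D}-1\Big|\le\frac19.\tag{3}$$
The maximum principle gives $|H|\le\frac{10}9\,2^{-D-1}\le\frac5{18}$ on $|z|\le1/2$. Hence (3) applies at every root $\beta$ of $H-c$. It yields $9/10\le|\beta|^{D+1}\le9/4$, and with it both stated inequalities.

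It also yields $|H'(\beta)|=\Omega(D)$, so the roots are simple. On the segment joining two roots, $|z|^{D+1}\le9/4$, and therefore $|H''|=O(D^2)$. Taylor's formula shows that this segment has length $\Omega(1/D)$. ∎

**Theorem 2.** *Algorithm 1 is correct, and $|y_i-s|\le m$ for all $i$. If each answer has relative error at most $2^{-(v+1)}$, then their average differs from $f(s)$ by at most*
$$2^{-(v+1)}\max_{|z|\le m+r}|f(z)|.$$

*Proof.* By Lemma 1,
$$\frac1N\sum_if(s+\sigma n_i)=f(s)+\sum_{k=1}^D\frac{f^{(k)}(s)\,\sigma^kp_k}{k!\,N}=f(s).$$
The other claims follow from $|n_i|\le1.5$. ∎

## IV. Privacy Analysis

Fix a set $T$ of $t$ servers. Let $J$ be its complement, so $|J|=D$, and let $I$ be the set of inner indices in $J$. To the coalition, a change of the secret looks like a common shift of its noise values. We show that the values in $J$ can compensate for this shift at a small cost in probability.

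### A. Compensating for a shift

Let $V$ be the set of $n\in\mathbb C^N$ with distinct entries and $p_1=\dots=p_D=0$. Write $n=(a,b)$ and $c=(-1)^D\prod b_l$. Reading (2) backwards shows that $b$ lists the roots of $H-c$.

Let $\Delta$ denote the Vandermonde determinant and $p=(p_1,\dots,p_D)$. The maps $n\mapsto(n_T,p)$ and $n\mapsto(a,c,p)$ have Jacobians $\pm D!\,\Delta(n_J)$ and $\pm D!\,\Delta(b)$. The second formula follows from Newton's identities, since the elementary symmetric functions of $b$ have Jacobian $\pm\Delta(b)$. Thus $V$ is a manifold on which both $n_T$ and $(a,c)$ are local coordinates. The density of $n_T$ is
$$g(x)=\frac1{(D+1)!}\sum_{n\in V:\ n_T=x}R(a,c)\,U(n),\qquad U=\Big|\frac{\Delta(b)}{\Delta(n_J)}\Big|^2.\tag{4}$$
By Lemma 1 and the cutoffs in $w$, the function $RU$ is Lipschitz with compact support in $V$. Hence $g$ is Lipschitz.

Now move every coordinate of $n_T$ at velocity $1$ while staying in $V$. A dot denotes the derivative along this motion. Then
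$$\dot n_i=1-N\ell_i,\qquad\text{where }\ \ell_j=\prod_{l\in J\setminus\{j\}}\frac{n_l}{n_l-n_j}\ \ (j\in J),\qquad \ell_i=0\ \ (i\in T).\tag{5}$$
Indeed, the $\ell_j$ are the Lagrange coefficients for evaluation at $0$. So for $1\le k\le D$, both $\sum_in_i^{k-1}$ and $N\sum_j\ell_jn_j^{k-1}$ equal $N$ if $k=1$ and $0$ otherwise. This gives $\dot p_k=0$.

Lagrange coefficients can be exponentially large in general. The next two lemmas control them for our noise.

**Lemma 3.** *If $j\in J$ is outer, then $|\ell_j|\le4/(D+1)$. If $j\in I$, then*
$$|\ell_j|\le2\Lambda_j,\qquad\text{where }\ \Lambda_j=\prod_{l\in I\setminus\{j\}}\frac{|a_l|}{|a_l-a_j|}.$$

*Proof.* Exactly $|I|+1\le t$ outer indices are missing from $J$.

Let $j$ be outer. The product of $|n_l|/|n_l-n_j|$ over all other outer $l$ is $|c/(n_jH'(n_j))|\le5/(4(D+1))$. Deleting a missing index multiplies it by at most $1+1.5/0.9<3$. Inserting an inner index multiplies it by at most $1/17$. Hence $|\ell_j|\le\frac{15}{4(D+1)}(3/17)^{|I|}$.

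Let $j$ be inner. The product over all outer $l$ is $|c|/|c-H(a_j)|\le18/13$. Deleting the missing indices multiplies it by at most $(1+\rho/0.9)^t\le e^{1/18}$. The result is below $2$, and the inner indices contribute $\Lambda_j$. ∎

### B. Averaging over the inner noise

The density $\varphi$ is chosen so that each factor of $\Lambda_j$ has mean at most one. Put $L=\ln(2\rho/\tau)=O(\log N)$.

**Lemma 4.** *Let $A,A'$ be independent with density $\varphi$, and let $|u|\le\rho$. Then:*

1. $\mathbb E\big[|A|/|A-u|\big]\le1$.
2. $\mathbb E\big[|A|\,\mathbf 1_{|A-u|\ge\tau}/|A-u|^2\big]\le2L/\rho$.
3. $\Pr[|A-A'|\le2\tau]\le10\tau/(t\rho)$.
4. $\int|\nabla(\chi(|z|)\varphi(z))|\,dz=O(L/\rho)$.

*Proof.* Both $|z|\varphi(z)$ and $1/|z|$ are radially decreasing. By the Hardy–Littlewood rearrangement inequality, $\int|z|\varphi(z)|z-u|^{-1}dz$ is largest at $u=0$, where it equals $1$. This proves part 1.

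For part 2, use $|z|\varphi(z)\le1/(\pi\rho)$ and integrate over $\tau\le|z-u|\le2\rho$.

For part 3, put $x=\sqrt{\tau\rho}\ge2\tau$ and condition on $A'$. If $|A'|\ge2x$, the conditional probability is at most $4\tau^2/(\rho x)$. The opposite case has probability at most $4x/\rho$, and its conditional probability is at most $4\tau/\rho$. The total is at most $20(\tau/\rho)^{3/2}=10\tau/(t\rho)$.

The integrand in part 4 is $O(\rho^{-1}|z|^{-2})$ and vanishes outside $\tau\le|z|\le\rho$. ∎

### C. Privacy against colluding servers

**Theorem 5.** *In Algorithm 1, both $\eta_s$ and $\eta_c$ are $O(D^2tN\log N)\,r/m$.*

*Proof.* Let $K$ be the $L^1$ norm of the derivative of $g$ in the direction $\mathbf 1=(1,\dots,1)$. Differentiating (4) and changing variables to $(a,c)$ gives
$$K\le\int|\dot R|\,da\,dc+\int R\,|\dot U/U|\,da\,dc,\tag{6}$$
averaged over the orderings of $b$. The following estimates hold for every ordering.

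*Motion of $c$.* We have $\dot c=c\sum_l\dot b_l/b_l$, which is $O(N)$ by (5) and Lemmas 1 and 3. Its contribution to the first integral is $O(N)$.

*Motion of $a$.* Fix an inner index $j$ and a set $I'$ of other inner indices. We claim that
$$\int|\nabla_{a_j}R|\prod_{l\in I'}\frac{|a_l|}{|a_l-a_j|}\,da\,dc=O\big((1+|I'|)L/\rho\big).\tag{7}$$
Apply the product rule to (1). Bound the remaining cutoffs by $1$ and $Z^{-1}$ by $2$. For fixed $a_j$, the other variables then integrate separately, and those not involved in the derivative contribute at most $1$ by part 1 of Lemma 4. There are three kinds of terms.

- Differentiating $\chi(|a_j|)\varphi(a_j)$ gives $O(L/\rho)$, by part 4.
- Differentiating $\chi(|a_j-a_l|)$ with $l\in I'$ gives $O(L/\rho)$, by part 2 and the bound $\chi'(x)\le2\cdot\mathbf 1_{x\ge\tau}/x$.
- Differentiating it with $l\notin I'$ gives $O(1/(t\rho))$, by part 3 and the bound $\chi'(x)\le\mathbf 1_{x\le2\tau}/\tau$. There are fewer than $t$ such terms.

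This proves (7). Now $|\dot a_j|\le1+2N\Lambda_j$ for $j\in I$, and $\dot a_j=1$ for the other inner indices. Since $|I|\le D$, the motion of $a$ contributes $O((t+ND^2)L/\rho)$.

*The Jacobian.* Only differences of coordinates occur in $U$, so the constant $1$ in (5) cancels. Thus
$$|\dot U/U|\le2N\sum_{j\in J}|\ell_j|\Big(\sum_{l\in J\setminus\{j\}}\frac1{|n_j-n_l|}+\mathbf 1_{j\text{ outer}}\sum_{l\ne j\text{ outer}}\frac1{|n_j-n_l|}\Big).$$
For outer $j$, the bracket is $O(D^2)$ by Lemma 1, and these $|\ell_j|$ sum to at most $4$. For $j\in I$, the bracket is at most $2D+\sum_{l\in I\setminus\{j\}}|a_j-a_l|^{-1}$. Inner distances are at least $\tau$ on the support of $R$. By Lemma 3 and parts 1 and 2 of Lemma 4, each $j\in I$ therefore contributes $O(NDL/\rho)$ to the second integral in (6).

Altogether, $K=O(ND^2L/\rho)=O(D^2tN\log N)$.

Given $s$, the coalition's shares have density $g_s(y)=\sigma^{-2t}g((y-s\mathbf 1)/\sigma)$. So $\|\partial_sg_s\|_1=K/\sigma$, and their total variation distance for two secrets is at most $rK/\sigma$. Moreover,
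$$\int\sup_sg_s\le1+\int_{-r}^r\|\partial_sg_s\|_1\,ds=1+2rK/\sigma.$$
Mutual information is at most $\sup_sD_{\rm KL}(g_s\|q)$ for any density $q$. Taking $q$ proportional to $\sup_sg_s$ gives $I(S;Y_T)\le\log_2(1+2rK/\sigma)$. ∎

Suppose $r=1$ and the coefficients of $f$ have absolute sum at most $1$. By Theorems 2 and 5, leakage $\eta$ and error $\epsilon$ are attained with answers of
$$v=D\log_2(1/\eta)+\log_2(1/\epsilon)+O(D\log N)$$
precision bits. As in [1], this treats noise generation as exact.

**Remark 2.** The bound $\eta_s=O(tr/\sigma_n)$ in [1, Sec. IV-B], where $\sigma_n^2$ is the noise variance of a share, uses the noise covariance of the case $N=t+1$. It fails for $D\ge2$ and large $t$.

To see this, let the coalition hold $s+\sum_{j=1}^t\xi_j\omega_i^j$ at $t$ consecutive $(Dt+1)$-th roots of unity, with Gaussian $\xi_j$. Put $q(z)=1-\prod_{i\in T}(1-z/\omega_i)$. The shares are values of $sq(z)+\sum_j\xi_jz^j$. This polynomial vanishes at $0$, so the coalition can interpolate it. The roots lie in a half circle, and at the point opposite its middle, $|q|\ge2^{t/2}-1$ while the noise variance is $\sigma_n^2$. Small leakage $\eta$ thus requires $\sigma_n=\Omega(2^{t/2}r/\eta)$.

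## V. Lower Bounds on the Number of Servers

From now on $d$ is arbitrary. Define
$$\kappa=\min\Big\{k:\binom{d+k}d>t\Big\}.$$
Let $S$ be uniform on $[-r,r]^d$, let $Y$ be its shares, and let $S'$ be an independent copy of $S$. For $|T|\le t$, the definition of $\eta_s$ gives
$$\Pr[(S,Y_T)\in\mathcal E]\le\Pr[(S',Y_T)\in\mathcal E]+\eta_s\tag{8}$$
for every event $\mathcal E$.

### A. Exact decoding

**Theorem 6.** *Every correct protocol with $\eta_s<1/D$ satisfies*
$$N\ge\max\{D+t,\ \lfloor D/\kappa\rfloor t+1\}.\tag{9}$$

*Proof.* The proof of the first bound uses only first coordinates and polynomials in the first variable, so we write it for $d=1$. Suppose $N<D+t$. Split the servers into $T$ and $J$, with $|T|\le t$ and $|J|\le D-1$. Let $\Gamma'$ consist of the pairs in $\Gamma$ with $y_j\ne s$ for all $j\in J$.

We claim that if $(s,y)\in\Gamma'$, then every sufficiently close $(s',y')\in\Gamma'$ with $y'_T=y_T$ has $s'=s$. Group the indices in $J$ by the value of $y_j$. For a group $j_1,\dots,j_\mu$ with value $u$, consider the divided differences
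$$f[u,y'_{j_1},\dots,y'_{j_k}],\qquad k=1,\dots,\mu.\tag{10}$$
Together with $f[s,s']$, these are at most $D$ linear functionals on $\mathcal P_D$, continuous in $(s',y')$. At $(s,y)$ they equal $f^{(k)}(u)/k!$ and $f'(s)$, which are independent by Hermite interpolation of $f'$. They remain independent nearby.

So some $f$ has $f[s,s']=1$ and makes all of (10) vanish. By Newton's interpolation formula, $f(y'_j)=f(y_j)$ for all $j\in J$. The decoder then receives the same answers from $y$ and $y'$. Hence $s'-s=f(s')-f(s)=0$, proving the claim.

Let $\mathcal E$ be the projection of $\Gamma'$ to $(s,y_T)$. It is analytic, hence universally measurable. By the claim and the Lindelöf property, each $y_T$ is paired in $\mathcal E$ with only countably many $s$. Thus $\Pr[(S',Y_T)\in\mathcal E]=0$. On the other hand, (8) gives $\Pr[Y_j=S]\le\eta_s$ for each $j$, so $\Pr[(S,Y_T)\in\mathcal E]\ge1-(D-1)\eta_s$. Applying (8) again gives $\eta_s\ge1/D$, a contradiction.

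For the second bound, suppose the servers split into at most $\lfloor D/\kappa\rfloor$ groups of size at most $t$. Since $\dim\mathcal P_\kappa>t$, each group can compute a nonzero $f_j\in\mathcal P_\kappa$ vanishing at its shares. By (8), $\Pr[f_j(S)=0]\le\eta_s<1/D$. So with positive probability, $f=\prod_jf_j\in\mathcal P_D$ is nonzero at $S$. Its answers are those of the zero polynomial, which contradicts correctness. ∎

**Remark 3.** Gaussian noise cannot give the savings of Algorithm 1. Suppose $d=1$, the decoder is linear with coefficients $\lambda_i$, and the additive noise has a linear space as its support. On that space, $\sum_i\lambda_in_i^k=0$ for $1\le k\le D$. By polarization, sharing $t$ coordinates independently is then a correct protocol for $d=t$, with leakage at most $t\eta_s$. There $\kappa=1$, so $N\ge Dt+1$ whenever $\eta_s<1/(Dt)$.

### B. Approximate decoding

Floating-point results are inexact in any case, so one may hope to save servers by allowing a small error. With a linear decoder this is impossible.

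**Theorem 7.** *For all $d,D,t,r$ there is $\epsilon>0$ with the following property. Suppose the decoder is linear and $\eta_s\le\epsilon$. Suppose also that for every $s$, with probability at least $1-\epsilon$, the output is within $\epsilon$ of $f(s)$ for all monomials $f\in\mathcal P_D$. Then (9) holds.*

*Proof.* For the first bound, take $d=1$ and $T,J$ as before. Fix $\delta=r/(4D)$. Let $\lambda_i$ be the decoding coefficients, and put $e_k=\sum_i\lambda_iy_i^k-s^k$. For fixed $y_T$, let $\mathcal E(y_T)$ be the set of $s\in[-r,r]$ for which some $y_J$ satisfies
$$|y_j-s|\ge\delta\quad(j\in J),\qquad|e_k|\le\epsilon\quad(1\le k\le D).$$
These conditions are semialgebraic jointly in all variables, including $\lambda$ and $\epsilon$. By definable choice, monotonicity and uniform finiteness [16], we can select a witness $y_J(s)$ as follows. Apart from finitely many points, $\mathcal E(y_T)$ splits into at most $M=M(D,t)$ intervals. On each of them, $y_J$ is $C^1$ and the real and imaginary parts of every $e_k$ are monotone. Hence $\int_{\mathcal E(y_T)}\sum_k|e_k'|\le4DM\epsilon$.

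At a point $s$ of such an interval, define $f(z)=\sum_{k=1}^D\alpha_kz^k$ by
$$f'(z)=\prod_{j\in J}\frac{z-y_j}{s-y_j}.$$
Then $\sum_k\alpha_ke_k'(s)=\sum_{j\in J}\lambda_jf'(y_j)y_j'(s)-f'(s)=-1$. Also $|\alpha_k|\le B:=(1+(1+r)/\delta)^{D-1}$. So $\sum_k|e_k'|\ge1/B$, and $\mathcal E(y_T)$ has length at most $4BDM\epsilon$.

By (8), $\Pr[|Y_j-S|<\delta]\le\delta/r+\epsilon$. Applying (8) to the event $S\in\mathcal E(Y_T)$ now gives
$$1-\epsilon-(D-1)(\delta/r+\epsilon)\le2BDM\epsilon/r+\epsilon,$$
which is false for small $\epsilon$.

For the second bound, normalize each $f_j$ in the proof of Theorem 6 so that its coefficients have absolute sum $1$. By compactness, $\Pr[|h(S')|\le\gamma]\to0$ as $\gamma\to0$, uniformly over normalized $h\in\mathcal P_\kappa$. Fix $\gamma<1$ making this probability at most $1/(4D)$. By (8), $f=\prod_jf_j$ satisfies $|f(S)|>\gamma^D$ with probability at least $3/4-D\epsilon$.

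But $f$ vanishes at every share, and its coefficients have absolute sum at most $1$. So $|f(S)|\le\epsilon$ with probability at least $1-\epsilon$. This is a contradiction for small $\epsilon$. ∎

## VI. Polynomials in Several Variables

The constructions in this section all use the following criterion.

**Lemma 8.** *Let $n=(n_1,\dots,n_N)\in(\mathbb C^d)^N$ depend smoothly on a point of a manifold. Suppose that, for fixed coefficients $\lambda_i$,*
$$\sum_i\lambda_if(n_i)=f(0)\qquad\text{for all }f\in\mathcal P_D\tag{11}$$
*throughout the manifold. Suppose also that at some point, every map $n_T$ with $|T|=t$ is a submersion. Then $N^*(d,D,t)\le N$.*

*Proof.* Sample from a smooth density supported near that point, and send $y_i=s+\sigma n_i$. Applying (11) to $f(s+\sigma z)$ gives correctness. Each $n_T$ has a density. Since translation is continuous in $L^1$, we have $\eta_s\to0$ as $\sigma\to\infty$. ∎

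### A. Many colluding servers

For fixed $d$ and $D$, a bounded number of servers outside the coalition is enough.

**Theorem 9.** $N^*(d,D,t)\le t+\binom{d+D}d-1$.

*Proof.* Put $M=\dim\mathcal P_D$ and $N=t+M-1$. Choose general points $n_1,\dots,n_N$. Evaluations at any $M$ of $0,n_1,\dots,n_N$ form a basis of the dual of $\mathcal P_D$. So for each $i$, (11) has a solution with $\lambda_i\neq0$, and a general solution has all $\lambda_i\ne0$. Fix such a solution.

Only constants in $\mathcal P_D$ have zero gradient at $M-1$ general points. Indeed, while a nonconstant solution remains, each new general point lowers the dimension of the solution space. Hence the $M-1$ equations (11) for nonconstant monomials have full Jacobian rank in the variables outside any $t$-set $T$. Their solution set is locally a manifold on which every $n_T$ is a submersion, and Lemma 8 applies. ∎

### B. Shares on a random curve

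We use two classical results.

- **Euler–Jacobi formula** [15, Ch. 5]. Suppose $d$ polynomials on $\mathbb C^d$, of degrees $e_1,\dots,e_d$, have exactly $\prod e_i$ common zeros, all simple. Let $\mathrm{Jac}$ be their Jacobian determinant. If $\deg h<\sum(e_i-1)$, then $h/\mathrm{Jac}$ sums to zero over these zeros.
- **General position theorem** [14, Ch. III, §1]. A general hyperplane meets an irreducible nondegenerate curve in $\mathbb P^\nu$, $\nu\ge2$, in as many distinct points as its degree. Any $\nu$ of these points are linearly independent.

**Theorem 10.** *For $d\ge2$, we have $N^*(d,D,t)<2(\kappa+1)^{d-1}(D+\kappa+2)$.*

*Proof.* Put $e=\kappa+1$ and $E=D+e+1$. Choose general $F_1,\dots,F_{d-1}\in\mathcal P_e$ and $G\in\mathcal P_E$. Their leading forms have no common nonzero root. For $Q\in\mathcal P_e$, let $\mathcal Z(Q)$ be the solution set of
$$F_1=\dots=F_{d-1}=G+Q=0.$$
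It has $Ee^{d-1}$ points, counted with multiplicity. They are simple for $Q$ in a nonempty Zariski open set, which is connected.

*Correctness.* Let $f\in\mathcal P_D$. By Cramer's rule, the derivative of $\sum_{z\in\mathcal Z(Q)}f(z)$ with respect to $Q$, in a direction $h\in\mathcal P_e$, is
$$-\sum_{z\in\mathcal Z(Q)}\frac{h\,\det(\nabla F_1,\dots,\nabla F_{d-1},\nabla f)}{\det(\nabla F_1,\dots,\nabla F_{d-1},\nabla(G+Q))}(z).$$
The numerator has degree at most $(d-1)(e-1)+E-2$, so the sum vanishes by the Euler–Jacobi formula. Therefore
$$\sum_{z\in\mathcal Z(Q_0)}f(z)=\sum_{z\in\mathcal Z(Q_1)}f(z)\tag{12}$$
whenever both solution sets are simple. This remains true after small changes of the $F_i$.

List the points of the two sets as $x_0,\dots,x_N$, where $N=2Ee^{d-1}-1$. Locally they are holomorphic functions of $(F,Q_0,Q_1)$. Since $\mathcal P_D$ is translation invariant, (12) shows that $n_i=x_i-x_0$ satisfies (11) with fixed coefficients $\pm1$.

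*Privacy.* It suffices to find parameters at which every $t+1$ of the $x_i$ define a submersion.

By Bertini's theorem, the $F_i$ cut out a smooth irreducible complete intersection curve $\mathcal C$. The polynomials in $\mathcal P_e$ vanishing on $\mathcal C$ are the linear combinations of the $F_i$. So the restriction $W$ of $\mathcal P_e$ to $\mathcal C$ has dimension
$$\nu=\binom{d+e}d-(d-1)\ge\binom{d+\kappa}d\ge t+1.$$
The restriction of $G$ is not in $W$, because it has poles of order $E>e$ at infinity. A basis of $W$ together with $G$ therefore embeds the affine curve $\mathcal C$ nondegenerately in $\mathbb P^\nu$. Its general hyperplane sections are the sets $\mathcal Z(Q)$. On such a section $G=-Q$, so by the general position theorem any $\nu$ of its points impose independent conditions on $W$.

Start from general $Q_0,Q_1$ and select $t+1$ of the $x_i$. We can prescribe the variations of $Q_0$ and $Q_1$ at their respective selected points. Hence these points move independently along $\mathcal C$, and the map from $(Q_0,Q_1)$ to $\mathcal C^{t+1}$ is locally open.

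Since $\mathcal C$ is irreducible and $\nu\ge t+1$, the tuples imposing independent conditions on $W$ are open and dense in $\mathcal C^{t+1}$. There are finitely many selections. So after a small change of $(Q_0,Q_1)$, every $t+1$ of the $x_i$ impose independent conditions on $\mathcal P_e$.

Now prescribe arbitrary velocities $\dot x\in\mathbb C^d$ at any $t+1$ of the points. The linearized equations at $x\in\mathcal Z(Q_j)$ are
$$\dot F_i(x)=-\nabla F_i(x)\cdot\dot x,\qquad\dot Q_j(x)=-\nabla(G+Q_j)(x)\cdot\dot x.$$
They can be solved by interpolation in $\mathcal P_e$. This gives the submersions required by Lemma 8. ∎

### C. When Shamir's threshold is optimal

Sharing each coordinate as in [1] gives $N^*\le Dt+1$. Theorem 6 matches this for $d\ge t$. With one variable fewer, servers can already be saved.

**Theorem 11.** $N^*(d,D,d+1)\le Dd+2$.

*Proof.* Let $N=Dd+2$, and let $\omega_i$ be the $N$-th roots of unity. Consider nodes $x_1,\dots,x_N\in\mathbb C$ and polynomials $q(x)=1+q_1x+\dots+q_dx^d$ satisfying
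$$\sum_i\frac{x_i^k}{q(x_i)^D}=0,\qquad k=1,\dots,Dd.\tag{13}$$
One solution is $x_i=\omega_i$, $q=1$. The Jacobian in the nodes has full rank there, so the nearby solutions form a manifold. For a $d\times d$ matrix $A$ near the identity, put
$$n_i=A\,(x_i,x_i^2,\dots,x_i^d)^{\mathsf T}/q(x_i).$$
For $f\in\mathcal P_D$, we have $f(n_i)-f(0)=P(x_i)/q(x_i)^D$, where $\deg P\le Dd$ and $P(0)=0$. Thus (13) gives (11) with $\lambda_i=1/N$.

Fix $T$ with $|T|=d+1$, and view $n_T$ as $d$ columns in $\mathbb C^T$. At the base point, varying $A$ moves each column freely within the span $\mathcal U$ of the vectors $(\omega_i^k)_{i\in T}$, $1\le k\le d$. This span is a hyperplane, and it does not contain $(\omega_i^{d+1})_{i\in T}$.

For $1\le j\le d$, consider the variation
$$\dot q=x^j,\qquad\dot x_i=\frac{D\,\omega_i^{j+1}}{N-j}.$$
It changes the left side of (13) at the rate $D\big(\frac k{N-j}-1\big)\sum_i\omega_i^{k+j}$. This is zero, because $0<k+j<2N$ and the first factor vanishes when $k+j=N$. So the variation is tangent to the manifold. It changes column $l$ at the rate
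$$\Big(\frac{lD}{N-j}-1\Big)(\omega_i^{l+j})_{i\in T}.$$
Modulo $\mathcal U$, this is zero if $l+j\le d$. It is nonzero if $l+j=d+1$, since then $lD+j\le Dd+1<N$. The resulting $d\times d$ matrix is antitriangular and invertible. Hence $n_T$ is a submersion, and Lemma 8 applies. ∎

We now combine the bounds.

**Theorem 12.**

1. $N^*(1,D,t)=D+t$.
2. *For each fixed $d$, $N^*(d,D,t)=\Theta(t+Dt^{1-1/d})$, uniformly in $D$ and $t$.*
3. *For $D\ge2$, $N^*(d,D,t)=Dt+1$ if and only if $d\ge t$.*

*Proof.* Part 1 follows from Theorems 2, 5 and 6.

For part 2, note that $\kappa=\Theta(t^{1/d})$ for fixed $d$. Theorem 6 gives $N^*\ge t\max\{1,\lfloor D/\kappa\rfloor\}\ge t(1+D/\kappa)/3$. Theorem 10, or part 1 when $d=1$, gives an upper bound of the same order.

For part 3, the case $d\ge t$ was settled above. Padding secrets with zeros and discarding the extra coordinates of the shares shows that $N^*$ is nondecreasing in $d$. So for $d<t$, Theorem 11 gives $N^*\le D(t-1)+2<Dt+1$. ∎

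## VII. Conclusion and Discussions

For the problem posed in [1], the degree and the collusion threshold add instead of multiplying. Exactly $D+t$ servers are needed, and this number is reached with the original decoder and polynomially large noise. For $D\ge2$, savings persist as long as there are fewer variables than colluders. They therefore do not apply to the learning experiment of [1], where $t=1$.

Several questions remain. The constants in our multivariate law depend on $d$, and we have not determined the exact value of $N^*$ for $1<d<t$. We have bounded the noise magnitude only for $d=1$, and we do not claim that the polynomial in Theorem 5 is optimal. It would also be useful to know how many extra servers these nonlinear encoders need in order to tolerate stragglers.
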